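\documentclass[aps,prl,onecolumn,notitlepage]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\dbar}{\bar\partial}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ip}[2]{\langle #1|#2\rangle}

\begin{document}

\title{Holomorphy and the Expressivity of Quantum Neural Networks with Pure-State Outputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A quantum neural network can imitate a nonlinear map of wave functions by consuming replicas of its input. We determine how the best worst-case infidelity decreases with the number $m$ of replicas, for every map from pure states to pure states, when the dimensions are fixed and the depth is unrestricted. For a map that is not holomorphic, we find the infidelity up to constant factors and show that it is at least of order $1/m$. If the map is continuously differentiable, the coefficient of $1/m$ is exactly the maximal squared norm of its anti-holomorphic derivative. For a nonconstant holomorphic map, the infidelity is $c^m$ up to a polynomial factor, where $c<1$ is the largest fidelity between two inputs whose outputs are orthogonal. No rate lies between these two regimes. The $1/m$ law extends to open families of full-rank mixed inputs, and to data manifolds whose complex tangent spaces have constant dimension. On such a manifold, all smooth targets beat the rate $1/m$ if and only if these spaces vanish. This requires the data to have at most half the dimension of the state space.
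\end{abstract}

\maketitle

A universal approximation theorem says which targets a network can represent, and its quantitative form says how large the network must be. For quantum neural networks (QNN) that receive wave functions, Wu, Yao, Zhang and Zhai proposed to obtain nonlinearity by feeding several replicas of the input into one circuit~\cite{Wu}. They showed that every normalized observable of the replicas can be expressed when the data span at most half of the Hilbert space. They also asked for a universal approximation theorem covering more general targets. For labels that are numbers, continuous targets can be approximated even with a single working qubit~\cite{Cha}. However, a layer that feeds another quantum layer must output a quantum state~\cite{Beer}. The basic question is then how well $m$ replicas of an unknown $\psi$ can be turned into a prescribed wave function $F(\psi)$.

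For each $m$ this is a convex optimization problem~\cite{Fiurasek}. Sharp answers are known for particular targets with a large symmetry group, including cloning~\cite{Werner}, the universal NOT~\cite{BHW}, complex conjugation~\cite{Brzic} and purification~\cite{KW,Li}. Errors of order $1/m$ are also known to be unavoidable in coherence distillation~\cite{Marvian}. On the other hand, polynomial maps can be implemented exactly with post-selection~\cite{BHG,GKJ,JZS}, so repeating until success gives them an exponentially small error. To our knowledge, the optimal error has not been determined for general targets, nor has the optimal exponent for polynomial ones.

Here we solve this problem for fixed dimensions and circuits of unrestricted depth, without assuming any symmetry. Let $\epsilon_m$ be the best worst-case infidelity over all pure inputs. We prove
\begin{align}
\lim_{m\to\infty} m\,\epsilon_m&=\max_\psi\|\dbar F(\psi)\|_{\rm HS}^2
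&&\text{if $F$ is continuously differentiable,}\label{law1}\\
\lim_{m\to\infty} \epsilon_m^{1/m}&=\max\{|\ip{\psi}{\phi}|^2:\ F(\psi)\perp F(\phi)\}
&&\text{if $F$ is holomorphic and not constant.}\label{law2}
\end{align}
For every map that is not holomorphic, however rough, we determine $\epsilon_m$ up to a constant factor and show that it is at least of order $1/m$. We then obtain a topological lower bound on the number of replicas, a nonlinear counterpart of the half-dimension condition of Ref.~\cite{Wu}, and a version of Eq.~\eqref{law1} for full-rank mixed inputs.

\medskip
\textbf{Results.} Let $\cP$ and $\cP'$ be the spaces of pure states of $\CC^d$ and $\CC^{d'}$, with $d,d'\ge2$. We represent states by unit vectors and put $\dist(\psi,\phi)^2=1-|\ip{\psi}{\phi}|^2$. A task consists of a dataset $X\subset\cP$ and a target $F:X\to\cP'$. The input $\psi_m=\psi^{\otimes m}$ lies in the symmetric subspace $\cS_m$, whose dimension is $D_m=\binom{m+d-1}{d-1}$. A sufficiently deep circuit with ancillas realizes an arbitrary isometry $W:\cS_m\to\CC^{d'}\otimes\mathcal K$, which we call a \emph{network}. Its output, its loss and the optimal error are
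\begin{equation}
\tau(\psi)=\Tr_{\mathcal K}W|\psi_m\rangle\langle\psi_m|W^\dagger,\qquad
\cL(\psi)=\Tr Q\tau(\psi)=\|QW\psi_m\|^2,\qquad
\epsilon_m=\inf_W\sup_{\psi\in X}\cL(\psi),
\end{equation}
where $Q=1-|F(\psi)\rangle\langle F(\psi)|$ acts on the output factor. Every quantum channel arises from a network with $\dim\mathcal K\le d'D_m$. For registers of qubits, ancillas are therefore unnecessary as soon as $d'^2D_m\le d^m$. As in Ref.~\cite{Wu}, the replicas themselves leave enough room. Below, constants $C$ may depend on the task, but not on $m$ or $\psi$.

Around $\psi$ we use the holomorphic chart $z\mapsto[\psi+z]$, where $z\in\psi^\perp$ and the bracket denotes normalization. This identifies the tangent space with $\psi^\perp$. For $u\in\psi^\perp$, let $\partial_u$ be the real directional derivative and put
\begin{equation}
\dbar_u=\tfrac12(\partial_u+i\,\partial_{iu}).
\end{equation}
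Derivatives of $F$ are taken in the chart at $F(\psi)$, so they lie in $F(\psi)^\perp$.

For a smooth embedded submanifold $M\subset\cP$, the complex tangent space is $H_\psi=T_\psi M\cap iT_\psi M$. We call $X$ a \emph{regular dataset} if it is the compact closure in $M$ of a nonempty open subset $X^\circ$ of $M$, and $\dim H_\psi$ is constant on $M$. The main example is $X=M=\cP$, where $H_\psi=\psi^\perp$. Product states and real wave functions are other examples. For a $C^1$ map $F$ on $M$ we define
\begin{equation}
E_F(\psi)=\sum_j\|\dbar_{u_j}F(\psi)\|^2,
\end{equation}
where $\{u_j\}$ is a complex orthonormal basis of $H_\psi$. This is the squared Hilbert--Schmidt norm of the antilinear map $u\mapsto\dbar_uF$. On $M=\cP$ it vanishes identically if and only if $F$ is holomorphic.

\medskip
\textit{Noise Bound.} We begin with the obstruction. Any anti-holomorphic response of a network must be paid for by noise in its output. The following inequality is a pure-state relative of the Yuen--Lax bound and of the quantum limit on amplifiers~\cite{YL,Caves}.

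\begin{lemma}\label{noise}
For every network, orthonormal vectors $u_j\in\psi^\perp$, unit vector $f\in\CC^{d'}$ and projector $Q$ on $\CC^{d'}$,
\begin{equation}
\sum_j\|Q(\dbar_{u_j}\tau)f\|^2\le m\Tr Q\tau(\psi).
\end{equation}
\end{lemma}

\begin{proof}
Let $\psi_m^u=m^{-1/2}\sum_{a=1}^m\psi^{\otimes(a-1)}\otimes u\otimes\psi^{\otimes(m-a)}$. The vectors $\psi_m^{u_j}$ are orthonormal, and $\dbar_u|\psi_m\rangle\langle\psi_m|=\sqrt m\,|\psi_m\rangle\langle\psi_m^u|$. Hence, for a unit vector $e$,
\[
\langle e|\dbar_{u}\tau|f\rangle=\sqrt m\,\langle\psi_m^u|W^\dagger(|f\rangle\langle e|\otimes1)W|\psi_m\rangle .
\]
Bessel's inequality gives $\sum_j|\langle e|\dbar_{u_j}\tau|f\rangle|^2\le m\langle e|\tau|e\rangle$. Now sum over an orthonormal basis of the range of $Q$.
\end{proof}

\textit{Toeplitz Network.} To match this bound we use Berezin--Toeplitz operators~\cite{Berezin} with vector-valued symbols. Let $d\phi$ be the uniform probability measure on the unit sphere, so that $D_m\int|\phi_m\rangle\langle\phi_m|\,d\phi=1$ on $\cS_m$. Equivalently, $(J\Phi)(\phi)=\sqrt{D_m}\ip{\phi_m}{\Phi}$ defines an isometry from $\cS_m$ into $L^2(d\phi)$. For a function $v$ on $\cP$ with values in a finite-dimensional Hilbert space $\mathcal V$, put
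\begin{equation}
T_v=J^\dagger vJ=D_m\int v(\phi)\otimes|\phi_m\rangle\langle\phi_m|\,d\phi\ :\ \cS_m\to\mathcal V\otimes\cS_m .
\end{equation}
Then $\|T_v\|\le\sup\|v\|$. We turn approximate isometries into networks by the polar decomposition:
\begin{equation}
\|T^\dagger T-1\|\le\delta<1\quad\Longrightarrow\quad W=T(T^\dagger T)^{-1/2}\ \text{is an isometry and}\ \|W-T\|\le\delta. \label{polar}
\end{equation}

Fix $\psi$ and write $\phi=[\psi+z]$. The variable $x=|\ip{\psi}{\phi}|^2=(1+|z|^2)^{-1}$ has density $(d-1)(1-x)^{d-2}$. A beta integral gives, for fixed $p\ge0$,
\begin{equation}
D_m\int|z|^p|\ip{\psi}{\phi}|^{m}\,d\phi=O(m^{-p/2}). \label{moments}
\end{equation}
In particular, the probability measure $d\mu=D_m|\ip{\psi}{\phi}|^{2m}d\phi$ satisfies $\int|z|^pd\mu=O(m^{-p/2})$. This measure is invariant under $z\mapsto e^{i\theta}z$. For $v\in L^2(\mu)$, let $v_-$ be the part of $v$ whose Fourier frequencies in $\theta$ are zero or negative.

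\begin{lemma}\label{toep}
(a) $\|T_v\psi_m\|\le\|v_-\|_{L^2(\mu)}\le\|v\|_{L^2(\mu)}$.

(b) If $u\in\psi^\perp$ is a unit vector and $v(z)=\ip{z}{u}$, then $T_v\psi_m=m^{-1/2}\psi_m^u$.

(c) Suppose that $\|v\|=1$ everywhere, and that $\|v([\psi+z])-v(\psi)\|\le\beta(1+\sqrt m|z|)$ for all $\psi$ and $z$. Then $\|T_v^\dagger T_v-1\|\le C\beta^2$, with $C$ depending only on $d$.
\end{lemma}

\begin{proof}
We have
\[
T_v\psi_m=J^\dagger(vJ\psi_m)=\int v(z)\otimes(\psi+z)^{\otimes m}\,d\mu .
\]
The middle expression has norm at most $\|v\|_{L^2(\mu)}$. In the last expression, $(\psi+z)^{\otimes m}$ has no negative frequencies, so the positive frequencies of $v$ integrate to zero. This proves (a).

In (b), only the term of $(\psi+z)^{\otimes m}$ that is linear in $\ip{u}{z}$ survives. It contributes $\sqrt m\,\psi_m^u\int|\ip{u}{z}|^2d\mu$, and the integral equals $\|J\psi_m^u\|^2/m=1/m$.

For (c), the projector $B=JJ^\dagger$ has kernel $D_m\ip{\psi}{\phi}^m$. Moreover $1-T_v^\dagger T_v=Y^\dagger Y$, where $Y=(1-B)vJ=(vB-Bv)J$. The commutator has kernel $D_m(v(\psi)-v(\phi))\ip{\psi}{\phi}^m$. Schur's test and Eq.~\eqref{moments} bound its norm by $C\beta$.
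\end{proof}

Part (a) says that the holomorphic part of a symbol produces no noise at all, and part (b) gives the exact price of its anti-holomorphic part.

\medskip
\textit{Differentiable Targets.} The two lemmas meet at leading order. One sequence of networks is optimal both for the worst-case loss and for the loss averaged over any continuous density of data.

\begin{theorem}\label{sharp}
Let $X\subset M$ be a regular dataset and let $F$ be $C^1$ on $M$. There are networks whose losses satisfy $m\cL_m\to E_F$ uniformly on $X$. Conversely, for every sequence of networks and every continuous weight $w\ge0$ on $X$,
\begin{equation}
\liminf_{m\to\infty}\int_{X^\circ}m\cL_m\,w\ \ge\ \int_{X^\circ}E_F\,w, \label{avg}
\end{equation}
where the integrals use the volume of $M$. In particular, $\lim_m m\epsilon_m=\max_XE_F$.
\end{theorem}

\begin{proof}
Put $\Pi=|F\rangle\langle F|$. We first prove Eq.~\eqref{avg}. By a partition of unity and Fatou's lemma, we may assume that $w$ is supported in a coordinate patch of $X^\circ$ on which $H$ has a smooth orthonormal frame $\{u_j\}$. We may also pass to a subsequence along which the left side has a finite limit. Since $\|\tau_m-\Pi\|_1\le2\sqrt{\cL_m}$, the outputs $\tau_m$ converge to $\Pi$ locally in $L^1$ on $\{w>0\}$. Define
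\[
A_{m,j}=(1-\Pi)(\dbar_{u_j}\tau_m)\Pi,\qquad A_j=(1-\Pi)(\dbar_{u_j}\Pi)\Pi=|\dbar_{u_j}F\rangle\langle F| .
\]
Because $\Pi$ is $C^1$, integration by parts shows that $A_{m,j}\to A_j$ as distributions on $\{w>0\}$. Lemma~\ref{noise} gives $\sum_j\|A_{m,j}\|_{\rm HS}^2\le m\cL_m$, while $\sum_j\|A_j\|_{\rm HS}^2=E_F$. The weighted $L^2$ norm is lower semicontinuous under this convergence, which proves Eq.~\eqref{avg}. Concentrating $w$ near a maximum of the continuous function $E_F$ gives $\liminf m\epsilon_m\ge\max_XE_F$.

For the construction, we extend the derivative of $F$ from $T_\psi M$ to $\psi^\perp$ without increasing its antilinear part. Let $\Gamma$ be the antilinear map on $\psi^\perp$ given by $\Gamma z=\sum_j\ip{z}{u_j}\,\dbar_{u_j}F$. The map $A=dF-\Gamma$ is real-linear on $T_\psi M$ and complex-linear on $H_\psi$. Therefore $A(u+iu')=Au+iAu'$ is a well-defined complex-linear map on $T_\psi M+iT_\psi M$. We set $A=0$ on the orthogonal complement. All these spaces have constant dimension, so the extension $A+\Gamma$ of $dF$ is continuous in $\psi$.

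We now regard $\Pi$ as the unit vector $F\otimes\bar F$, which does not depend on the phase of $F$. By Whitney's extension theorem~\cite{Whitney}, there is a $C^1$ vector-valued function on $\cP$ that equals $\Pi$ on $X$ and has there the derivative induced by $A+\Gamma$. Whitney's compatibility condition holds because this derivative is continuous and agrees with $d\Pi$ along $M$. Normalize the extension near $X$ to obtain a unit vector $v_0$, and put $v=\cos\vartheta\,v_0+\sin\vartheta\,v_*$. Here $v_*$ is a fixed unit vector supported on one additional dimension of the second tensor factor. The smooth function $\vartheta$ is $0$ near $X$ and $\pi/2$ outside a small neighborhood of $X$.

Thus $v$ is a $C^1$ unit vector on all of $\cP$. For $\psi\in X$ and $Q=1-\Pi(\psi)$,
\[
Qv([\psi+z])=(Az+\Gamma z)\otimes\overline{F(\psi)}+o(|z|).
\]
The remainder is uniform in $\psi$ and is bounded by $C|z|$ for all $z$. Its norm in $L^2(\mu)$ is therefore $o(m^{-1/2})$. By Lemma~\ref{toep}(a) and (b), the term $Az$ drops out and
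\[
QT_v\psi_m=m^{-1/2}\sum_j\dbar_{u_j}F\otimes\overline{F(\psi)}\otimes\psi_m^{u_j}+o(m^{-1/2}).
\]
Lemma~\ref{toep}(c) applies with $\beta=Cm^{-1/2}$. By Eq.~\eqref{polar} there is a network with $\|W-T_v\|=O(1/m)$, and its loss is $(E_F(\psi)+o(1))/m$.
\end{proof}

For example, $F(\psi)=\bar\psi^{\otimes k}$ on $\cP$ has $E_F=k(d-1)$. This agrees with the known optimal fidelity $D_m/D_{m+k}$~\cite{BHW,Brzic}.

\medskip
\textit{Arbitrary Targets.} We now take $X=\cP$ and drop every regularity assumption. Define
\begin{equation}
\kappa_m(F)=\inf_G\Big[\sup_\psi\dist(F(\psi),G(\psi))^2+\frac1m\max_\psi E_G(\psi)\Big],
\end{equation}
where $G$ runs over smooth maps $\cP\to\cP'$. This quantity is a $K$-functional in the sense of approximation theory, and it makes no reference to circuits. Similar distances to holomorphic functions control Hankel operators on Bergman spaces~\cite{Luecking}.

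\begin{theorem}\label{rough}
Let $F:\cP\to\cP'$ be any map that is not holomorphic. Then $\kappa_1(F)>0$, and there is a constant $C$, depending on $F$, such that for all $m\ge1$
\begin{equation}
\frac{\kappa_1(F)}{6m}\le\frac{\kappa_m(F)}6\le\epsilon_m\le C\kappa_m(F).
\end{equation}
\end{theorem}

\begin{proof}
If $\kappa_1=0$, then $F$ is a uniform limit of smooth maps $G$ with $\max E_G\to0$. It is then continuous and solves the Cauchy--Riemann equations in charts in the sense of distributions, so it is holomorphic. Hence $\kappa_1>0$. The inequality $m\kappa_m\ge\kappa_1$ follows from the definition.

Consider a network whose loss is everywhere at most $\epsilon<1/2$. The largest eigenvalue $\lambda$ of $\tau(\psi)$ is at least $1-\epsilon$, and the others sum to at most $\epsilon$. Its eigenvector $G(\psi)$ therefore defines a smooth map. With $Q_G=1-|G\rangle\langle G|$, first-order perturbation theory gives $\dbar_uG=(\lambda-\tau)^{-1}Q_G(\dbar_u\tau)G$, with the inverse taken on $G^\perp$. Also, $1-\epsilon\le\langle F|\tau|F\rangle\le|\ip{F}{G}|^2+\epsilon$. Using Lemma~\ref{noise}, we obtain
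\begin{equation}
\dist(F,G)^2\le2\epsilon,\qquad E_G\le\frac{m\epsilon}{(1-2\epsilon)^2}. \label{eigen}
\end{equation}
For $\epsilon\le1/4$ this gives $\kappa_m\le6\epsilon$. For larger losses the same bound follows from $\kappa_m\le1$.

It remains to prove the upper bound, and it suffices to do so for large $m$. If $F$ is discontinuous, $\kappa_m$ is bounded away from zero and there is nothing to prove. Otherwise $\kappa_m\to0$. Put $\eta=\sqrt{2\kappa_m}$, so that $\eta\to0$ and $m\eta\to\infty$. Choose a smooth $G$ with $\dist(F,G)\le\eta$ and $E_G\le m\eta^2$. By uniform continuity of $F$, there is a fixed $r\in(0,1]$ such that, for large $m$, every $\psi$ and all $|z|\le r$,
\[
G([\psi+z])=[G(\psi)+g(z)],\qquad g(z)\perp G(\psi),\quad g(0)=0,\quad\|g\|\le1,\quad\|\dbar g\|\le C\sqrt m\,\eta .
\]
We use twice the following consequence of the Cauchy--Pompeiu formula. A $C^1$ function on a closed disc of radius $a$, whose $\dbar$ derivative is bounded by $b$, equals $h+s$ with $h$ holomorphic in the disc and $\|s\|\le2ab$.

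First apply this to $g$ on a complex line through $0$, with radius $a=(m\eta)^{-1/2}\le r$. Then $\|s\|\le C\sqrt\eta$ and $\|h\|\le C$. The Schwarz lemma gives, for $|z|\le a$,
\begin{equation}
\|g(z)\|\le C\sqrt\eta\,(1+\sqrt m|z|). \label{osc}
\end{equation}
For $|z|\ge a$ we have $\sqrt{m\eta}\,|z|\ge1$, so such a bound holds trivially for every bounded function. Thus $v=G\otimes\bar G$ satisfies Lemma~\ref{toep}(c) with $\beta=C\sqrt\eta$, and there is a network with $\|W-T_v\|\le C\eta$.

Now set $g=0$ for $|z|>r$, and evaluate $Q_G$ at $\psi$. For $|z|\le r$ we have $Q_Gv=g\otimes\overline{G(\psi)}+O(\|g\|^2)$. Hence, for all $z$,
\[
Q_Gv([\psi+z])=g(z)\otimes\overline{G(\psi)}+O\big(\eta(1+\sqrt m|z|)^2\big).
\]
The last term has norm $O(\eta)$ in $L^2(\mu)$. For the first term, fix $|z|\le r$ and decompose $\zeta\mapsto g(\zeta z)$ on the unit disc. Since $g(0)=0$, it equals $(h-h(0))+(s-s(0))$, with $\|s\|\le C\sqrt m\,\eta|z|$. On the unit circle, $h-h(0)$ has only positive frequencies. The mean of $\|g_-\|^2$ over the circle through $z$ is therefore at most $Cm\eta^2|z|^2$, and $\|g_-\|_{L^2(\mu)}\le C\eta$. Lemma~\ref{toep}(a) gives $\|Q_GW\psi_m\|\le C\eta$. Finally $\|Q-Q_G\|\le\eta$, so the loss is at most $C\eta^2$.
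\end{proof}

The constants in Eq.~\eqref{eigen} do not depend on the dimensions. This has a consequence for large systems. The degree of a continuous map $F:\cP\to\cP'$ is the integer defined by $F^*[\omega']=(\deg F)[\omega]$, where $[\omega]$ and $[\omega']$ are the cohomology classes of the Fubini--Study forms.

\begin{corollary}
If $F:\cP\to\cP'$ is continuous and has degree $-k<0$, then every network with loss everywhere at most $\epsilon\in(0,1/2)$ uses
\begin{equation}
m\ge k(d-1)\frac{(1-2\epsilon)^2}{\epsilon}
\end{equation}
replicas.
\end{corollary}

\begin{proof}
The map $G$ in Eq.~\eqref{eigen} is nowhere orthogonal to $F$. It is therefore homotopic to $F$ along shortest geodesics, and has degree $-k$. The trace of $G^*\omega'$ with respect to $\omega$ is $\|\partial G\|_{\rm HS}^2-E_G$, where $\partial G$ is the complex-linear part of the derivative. Integrating $G^*\omega'\wedge\omega^{d-2}$ gives Lichnerowicz's identity~\cite{Lich}, $\int(\|\partial G\|_{\rm HS}^2-E_G)\,d\psi=(d-1)\deg G$. Hence $\max E_G\ge k(d-1)$.
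\end{proof}

The example $\bar\psi^{\otimes k}$ shows that this bound is sharp as $\epsilon\to0$. For $n$ qubits it is proportional to $2^n-1$. Thus the exponential cost of complex conjugation survives every continuous deformation of the target.

\medskip
\textit{Holomorphic Targets.} A nonconstant holomorphic map $F:\cP\to\cP'$ has the form $F(\psi)=[P(\psi)]$, where $P:\CC^d\to\CC^{d'}$ is a homogeneous polynomial map of degree $k\ge1$ that vanishes only at the origin~\cite{GH}. Define
\begin{equation}
c=\max\{|\ip{\psi}{\phi}|^2:\ F(\psi)\perp F(\phi)\}.
\end{equation}
Such pairs exist, because $\phi\mapsto\ip{P(\psi)}{P(\phi)}$ is a homogeneous polynomial of positive degree. Compactness gives $c<1$.

\begin{theorem}\label{holo}
Let $F:\cP\to\cP'$ be holomorphic of degree $k\ge1$. There is a constant $C$, depending on $F$, such that for all $m\ge k$
\begin{equation}
\tfrac14\,c^m\le\epsilon_m\le C\,m^{2(k+d)}\,c^m .
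\end{equation}
Moreover, $c=0$ if and only if $F(\psi)=V\psi^{\otimes k}$ for an isometry $V$ on $\cS_k$.
\end{theorem}

Thus a single pair of inputs fixes the exponent, as in the discrimination of finitely many pure states~\cite{NS}, although the network must serve a continuum of inputs. An exact transformation would require the quotient of the input and output Gram kernels to be a positive kernel~\cite{CJW}. In general this quotient has poles. We cut them out, restore holomorphy, and show that the result is positive. Positivity theorems for products with high powers of $\ip{\psi}{\phi}$, in place of quotients, go back to Quillen and to Catlin and D'Angelo~\cite{CD}.

\begin{proof}
Put $t=\sqrt c$ and $K(\psi,\phi)=\ip{P(\psi)}{P(\phi)}$. Take a pair attaining $c$ and a network with loss everywhere at most $\epsilon$. Let $Q=1-|F(\psi)\rangle\langle F(\psi)|$. Both $\|QW\psi_m\|$ and $\|(1-Q)W\phi_m\|$ are at most $\sqrt\epsilon$. Hence $t^m=|\ip{W\psi_m}{W\phi_m}|\le2\sqrt\epsilon$, which is the lower bound.

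Next we bound $K$ from below. For unit vectors $\psi$ and $\phi$, the polynomial $\zeta\mapsto K(\psi,\phi+\zeta\psi)$ has degree $k$ and leading coefficient $\|P(\psi)\|^2$. By the definition of $t$, each root satisfies
\begin{equation}
|\ip{\psi}{\phi}+\zeta|\le t\,\|\phi+\zeta\psi\|\le t(1+|\zeta|), \label{roots}
\end{equation}
and so $2|\zeta|\ge|\ip{\psi}{\phi}|-t$. Multiplying the roots gives
\begin{equation}
|K(\psi,\phi)|\ge C^{-1}\big(|\ip{\psi}{\phi}|-t\big)^k\qquad\text{whenever }|\ip{\psi}{\phi}|\ge t. \label{Klower}
\end{equation}

If $t=0$, Eq.~\eqref{roots} gives $K(\psi,\phi)=\|P(\psi)\|^2\ip{\psi}{\phi}^k$. The Hermitian symmetry of $K$ forces $\|P(\psi)\|$ to be constant. Then $P(\psi)$ is a fixed multiple of $V\psi^{\otimes k}$ for an isometry $V$, and $\epsilon_m=0$ for $m\ge k$. Conversely, such maps have $t=0$. From now on $t>0$, and we may assume that $m$ is large.

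Put $\nu=m-k$. Choose a smooth function $0\le\chi\le1$ that vanishes on $[0,t+1/m]$, equals $1$ on $[t+2/m,1]$, and satisfies $|\chi'|\le Cm$. Define
\begin{equation}
\gamma_0(\psi,\phi)=\chi(|\ip{\psi}{\phi}|)\,\frac{\ip{\psi}{\phi}^m}{K(\psi,\phi)},\qquad
R=D_\nu^2\iint\gamma_0(\psi,\phi)\,|\psi_\nu\rangle\langle\phi_\nu|\,d\psi\,d\phi .
\end{equation}
The operator $R$ on $\cS_\nu$ is Hermitian. We claim that its kernel $\gamma(\psi,\phi)=\langle\psi_\nu|R|\phi_\nu\rangle$ is close to $\gamma_0$, and that $R$ is positive.

Give the first factor of $\cP\times\cP$ the conjugate complex structure. Then $\gamma_0$ is a smooth section of the line bundle $\mathcal O(\nu,\nu)$. The holomorphic sections are exactly the kernels of operators on $\cS_\nu$, and $\gamma$ is the orthogonal projection of $\gamma_0$ onto them in $L^2(d\psi\,d\phi)$. We use H\"ormander's estimate~\cite{Hormander} in the following form. For $\nu\ge0$, the $L^2$ distance from a smooth section $\sigma$ of this bundle to the holomorphic sections is at most $C_d\|\dbar\sigma\|_{L^2}$, with $C_d$ independent of $\nu$. The estimate applies because the twist by the anticanonical bundle, $\mathcal O(\nu+d,\nu+d)$, has curvature $\nu+d$ times the product Fubini--Study form.

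In $\dbar\gamma_0$, only the cutoff is differentiated. On the support of that derivative, $|K|^{-1}\le Cm^k$ by Eq.~\eqref{Klower}, and $|\ip{\psi}{\phi}|^m\le(t+2/m)^m\le e^{2/t}t^m$. Therefore
\begin{equation}
\|\gamma-\gamma_0\|_{L^2}\le Cm^{k+1}t^m. \label{horm}
\end{equation}

For positivity, write $\gamma_0=\alpha(\psi,\phi)\ip{\psi}{\phi}^\nu$. On the diagonal, $\alpha(\psi,\psi)=\|P(\psi)\|^{-2}$. Consequently
\[
R_0=D_\nu\int\alpha(\psi,\psi)\,|\psi_\nu\rangle\langle\psi_\nu|\,d\psi\ \ge\ \min_\psi\|P(\psi)\|^{-2}>0 .
\]
With $J$ taken for $\nu$ replicas, we have $R-R_0=J^\dagger ZJ$, where $Z$ has the kernel $D_\nu\big(\alpha(\psi,\phi)-\alpha(\psi,\psi)\big)\ip{\psi}{\phi}^\nu$. On the region $|\ip{\psi}{\phi}|\ge(1+t)/2$, the function $\alpha$ is smooth and independent of $m$. There $|\alpha(\psi,\phi)-\alpha(\psi,\psi)|\le C|z|$ for $\phi=[\psi+z]$. Elsewhere, $|\alpha|\le Cm^k$ and $|\ip{\psi}{\phi}|^\nu$ is exponentially small. Schur's test and Eq.~\eqref{moments} give $\|R-R_0\|=O(m^{-1/2})$. Hence $R>0$ for large $m$.

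We can now define a linear map on $\cS_m$ by
\begin{equation}
T\psi_m=P(\psi)\otimes R^{1/2}\psi_\nu ,
\end{equation}
since the right side is a homogeneous polynomial of degree $m$ in $\psi$. Its first tensor factor is exactly the target state. The kernel of $T^\dagger T-1$ is
\[
K\gamma-\ip{\psi}{\phi}^m=K(\gamma-\gamma_0)-(1-\chi)\ip{\psi}{\phi}^m ,
\]
whose $L^2$ norm is at most $Cm^{k+1}t^m$ by Eq.~\eqref{horm}. The Hilbert--Schmidt norm of an operator on $\cS_m$ is $D_m$ times the $L^2$ norm of its kernel. Thus $\|T^\dagger T-1\|\le\delta=Cm^{k+d}t^m$. The network of Eq.~\eqref{polar} has loss $\|Q(W-T)\psi_m\|^2\le\delta^2$ at every $\psi$.
\end{proof}

As an example, take the qubit map that squares the amplitudes, $P(\psi)=(\psi_0^2,\psi_1^2)$. The inputs $[(1,x)]$ and $[(1,y)]$ have orthogonal outputs when $\bar xy=\pm i$, and maximizing their fidelity gives $c=1/2$. Hence $\epsilon_m=2^{-m+O(\log m)}$. Repeating the post-selected two-replica circuit of Ref.~\cite{BHG} fails with probability $2^{-\lfloor m/2\rfloor}$ in the worst case, so the optimal network has twice that exponent.

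Coherent processing is essential for exponential accuracy. If a network measures its input and then prepares a state, it could equally well prepare the complex conjugate. It therefore approximates $\bar F$ as well as it approximates $F$. These two maps cannot both be holomorphic unless $F$ is constant. By Theorem~\ref{rough}, such networks have error at least of order $1/m$ for every nonconstant target on $\cP$.

\medskip
\textit{Lesson.} By Theorem~\ref{sharp}, a smaller dataset helps by removing complex tangent directions. Once the coefficient of $1/m$ is removed, all higher powers of $1/m$ disappear as well.

\begin{theorem}\label{half}
Let $X\subset M$ be a regular dataset. If $F$ is $C^\infty$ and $E_F=0$ on $M$, then $\epsilon_m=O(m^{-N})$ for every $N$. Consequently, every smooth target on $M$ has $\epsilon_m=o(1/m)$ if and only if $H=0$. This condition implies $\dim_{\mathbb R}M\le\frac12\dim_{\mathbb R}\cP$, and it holds, with equality of dimensions, for the real wave functions.
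\end{theorem}

\begin{proof}
Fix $N$ and $x\in X$. Near $x$, write $F=[F(x)+f]$ with $f\perp F(x)$. Then $\dbar_uf=0$ for all $u\in H$. We use the following standard extension theorem~\cite{Boggess}. Suppose that $TM+iTM$ is the whole ambient tangent space. Then a smooth function on $M$ with this property has a local smooth extension whose $\dbar$ derivative vanishes on $M$ to any prescribed order.

The general case reduces to this one. In a chart, project complex-linearly onto $T_xM+iT_xM$. Near $x$, the projection embeds $M$ as a manifold of the required kind. It maps $H$ onto the complex tangent spaces of the image, because their dimensions agree. We extend $f$ there and pull the extension back by the projection.

Multiply $\frac12(F(x)+f)$ by a cutoff supported close to $x$. This gives a smooth function $v:\cP\to\CC^{d'}$ with $\|v\|\le1$. For every $\psi\in X$ in a neighborhood $U$ of $x$, the vector $v(\psi)$ is proportional to $F(\psi)$ and has norm at least $1/2$. Moreover, $v([\psi+z])-v(\psi)$ is a holomorphic polynomial without constant term, plus a uniform remainder $O(|z|^{2N})$. Lemma~\ref{toep}(a), applied to $\ell$ replicas, gives
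\begin{equation}
T_v\psi_\ell=v(\psi)\otimes\psi_\ell+O(\ell^{-N})\qquad(\psi\in X\cap U). \label{herald}
\end{equation}

Cover $X$ by finitely many such neighborhoods, and form $\ell=\lfloor\sqrt m\rfloor$ groups of $\ell$ replicas. Measure the first group with $D_\ell|\phi_\ell\rangle\langle\phi_\ell|\,d\phi$. The outcome is within any fixed distance of $\psi$, except with probability exponentially small in $\ell$. Using a Lebesgue number of the cover, we can thus select a neighborhood $U$ containing $\psi$. On each remaining group, apply the measurement with Kraus operators $T_v$ and $(1-T_v^\dagger T_v)^{1/2}$. Output the register $\CC^{d'}$ from the first occurrence of $T_v$, or a fixed state if there is none. By Eq.~\eqref{herald}, for large $\ell$ each attempt succeeds with probability at least $1/5$, and then has loss $O(\ell^{-2N})$. The total loss is $O(m^{-N})$.

If $H=0$, this applies to every smooth target. If $H\ne0$, take $F=[\,|0\rangle+y|1\rangle]$, where $y$ is a smooth real function with $\partial_uy\ne0$ for some $u\in H_\psi$ and $\psi\in X$. Then $E_F(\psi)>0$, and Theorem~\ref{sharp} gives an error of order $1/m$. Finally, $H=0$ means that $T_\psi M$ and $iT_\psi M$ intersect trivially in $\psi^\perp$, so $\dim_{\mathbb R}M\le d-1$. For real wave functions, $T_\psi M$ consists of all real vectors in $\psi^\perp$, so $H=0$ and equality holds.
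\end{proof}

\textit{Mixed Inputs.} The same law applies when the network receives $\rho^{\otimes m}$. Let $\mathcal Y$ be the closure of a nonempty open set of density matrices on $\CC^d$, and assume that all states in $\mathcal Y$ have full rank. Let $F$ be a $C^1$ map from a neighborhood of $\mathcal Y$ to $\cP'$. For an orthonormal basis $\{e_j\}$ of $F(\rho)^\perp$, define complex matrices $L_j$ by $\Tr\rho L_j=0$ and $\Tr(L_j\,\delta\rho)=\ip{e_j}{dF(\delta\rho)}$ for all traceless Hermitian $\delta\rho$.

\begin{corollary}
For such a task, $\lim_m m\epsilon_m=\max_{\rho\in\mathcal Y}\sum_j\Tr(\rho L_j^\dagger L_j)$.
\end{corollary}

\begin{proof}
There is a channel, independent of $\rho$, that sends $\rho^{\otimes m}$ to the average of $|\psi_m\rangle\langle\psi_m|$ over the purifications $\psi\in\CC^d\otimes\CC^d$ of $\rho$~\cite{TWZ}. The partial trace acts in the opposite direction. Since the loss is linear in the input, the task has the same $\epsilon_m$ as the task on all purifications of states in $\mathcal Y$. Write a purification as an invertible matrix $\psi$ with $\rho=\psi\psi^\dagger$. The map $\psi\mapsto\rho$ is open there, so the purifications form a regular dataset with $H_\psi=\psi^\perp$. A tangent vector $u$ gives $\delta\rho=u\psi^\dagger+\psi u^\dagger$, and hence $\ip{e_j}{\dbar_uF}=\Tr(u^\dagger L_j\psi)$. Since $L_j\psi\perp\psi$, we obtain $E_F=\sum_j\|L_j\psi\|_{\rm HS}^2=\sum_j\Tr(\rho L_j^\dagger L_j)$. Now apply Theorem~\ref{sharp}.
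\end{proof}

For instance, let $F(\rho)$ be the leading eigenvector of $\rho$, with eigenvalues $p_1>p_2\ge\dots\ge p_d$. Then $L_j=|1\rangle\langle j|/(p_1-p_j)$, and the coefficient at $\rho$ is $\sum_{j>1}p_j/(p_1-p_j)^2$. This recovers the known constant for purity amplification~\cite{KW,Li}.

\medskip
\textbf{Conclusion and Outlook.} We have obtained a quantitative universal approximation theorem for QNN with pure-state outputs, at fixed dimensions and unrestricted depth. On the full state space, every target belongs to one of three classes. Isometric images of a fixed number of replicas, including constants, are expressed exactly. All other holomorphic targets have an exponentially small error, whose exponent is set by the closest pair of inputs with orthogonal outputs. Every remaining target has an error of order $\kappa_m$, which is at least of order $1/m$.

These results also suggest how to improve a network whose loss falls only as $1/m$. If the target is continuously differentiable and the loss is close to $E_F/m$, more depth or more ancillas cannot improve the leading term. One has to add replicas, choose a target with a smaller anti-holomorphic derivative, or restrict the data so as to remove complex tangent directions.

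Several questions remain. First, the constants in our upper bounds, and the onset of the asymptotic regime, depend on the target and on the dimension. We have not bounded the number of gates either. Second, we have determined the exact exponent only on the full state space. It is natural to ask whether Eq.~\eqref{law2} holds on every compact complex data manifold. Third, we have not treated mixed outputs, or datasets on which the dimension of the complex tangent space jumps.

\end{document}
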